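\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,framed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{{\rm inv}}
\newcommand{\Arg}{{\rm Arg}\,}

\begin{document}

\title{Damped Newton method via nested balls: a short proof of the
Polyak--Tremba theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyak and Tremba found an explicit convergence domain and explicit error
bounds for a combination of damped and pure Newton steps, valid for
under-determined equations and arbitrary norms. We prove their theorem, with
all its constants, by one induction: the claimed error bounds are the radii of
nested balls centered at the iterates. The moment at which damping stops is
never used. With slightly different radii, the same induction applies to their
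method that needs only the Lipschitz constant, and enlarges its guaranteed
convergence domain. A quadratic equation shows that the error bounds are sharp.
\end{abstract}

\section{Introduction}

Let $P:\R^n\to\R^m$, $m\le n$, be differentiable. We study the equation
$P(x)=0$ and the Newton iteration
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\alpha_k z^k,\qquad
z^k\in\Arg\min\{\|z\|: P'(x^k)z=P(x^k)\}.
\end{equation}
A step is \emph{pure} if $\alpha_k=1$ and \emph{damped} if $\alpha_k<1$.
Polyak and Tremba \cite{PT} choose $\alpha_k$ by minimizing an upper bound for
the next residual. Their main result \cite[Theorem~4.1]{PT} gives a condition
on $\|P(x^0)\|$ that ensures convergence, limits the number of damped steps,
and bounds the residual and the error at every iteration.

Our goal is a simpler proof of this result. The note makes three
contributions.
\begin{enumerate}
\item The whole theorem is derived from one induction. The key observation is
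that the length of a step, like the next residual, is bounded by a
nondecreasing function of the current residual. Hence both can be compared with
a fixed scalar sequence, whether the actual step is damped or pure.
\item The same induction shows that the second explicit step-size rule of
\cite{PT} obeys the same bounds under the same condition. This strengthens
\cite[Theorem~4.5]{PT}.
\item We give an example on which the bounds are sharp.
\end{enumerate}

Let us compare this with earlier work. Estimates for pure steps go back to
Mysovskikh (see \cite{KA}) and Polyak \cite{P64}. Nesterov \cite{N} proved, for
a modified Gauss--Newton method, a constant decrease of the residual followed
by quadratic convergence; Yudin and Gasnikov \cite{YG} give recent upper and
lower complexity bounds of this type in Euclidean norms. The only proof of the
full theorem known to us is that of \cite{PT}, to which the sequel \cite{PT2}
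refers. It assumes provisionally that the iterates stay in the given ball and
splits the trajectory at the unknown index where damping stops. It then
estimates the two parts, replaces that index by an upper bound, and finally
verifies the provisional assumption in two cases. None of these steps is needed
below.

The tools we use are classical. Scalar majorants are due to Kantorovich
\cite{KA}, see also Ortega \cite{O}. Radii that decrease by exactly the bound
on a step correspond to the estimate function in Pt\'ak's nondiscrete induction
\cite{Ptak}. The residual majorant $v_{k+1}=f(v_k)$ is taken from the proof of
\cite[Theorem~4.5]{PT}. That proof reuses calculations made for the main
theorem, and it bounds the early steps by $v_k$ instead of $\min\{1,v_k\}$, so
it leads to weaker estimates.

Section~\ref{sec:prelim} recalls two standard inequalities, with proofs.
Section~\ref{ssec:known} contains the proof of the main theorem. The additional
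results are in Sections~\ref{ssec:L} and~\ref{sec:special}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The spaces $\R^n$ and $\R^m$ carry arbitrary norms. We write $\|\cdot\|_*$ for
the dual norms and use the induced norm for matrices. The following fact is
classical.

\begin{lemma}\label{lem:banach}
Let $A\in\R^{m\times n}$ and $\mu>0$ satisfy $\|A^Th\|_*\ge\mu\|h\|_*$ for all
$h$. Then $Az=b$ is solvable for every $b$, and its solutions of least norm
satisfy $\|z\|\le\|b\|/\mu$.
\end{lemma}

\begin{proof}
Since $A^T$ is injective, $A$ is onto, and $|b|=\min\{\|z\|:Az=b\}$ is a norm
on $\R^m$. Its dual is
$|h|_*=\max_{\|z\|\le1}(h,Az)=\|A^Th\|_*\ge\mu\|h\|_*$. Therefore
$|b|=\max_{|h|_*\le1}(h,b)\le\|b\|/\mu$.
\end{proof}

As in \cite{P64,PT}, put $H_k(\delta)=\sum_{\ell\ge k}\delta^{2^\ell}$ for
$0\le\delta<1$.

\medskip
\emph{Assumptions.} Let $B=\{x:\|x-x^0\|\le\rho\}$, where $\rho=\infty$ is
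allowed, and let $L,\mu>0$.

$\mathbf A.$ $P$ is differentiable on $B$, and
$\|P'(x)-P'(y)\|\le L\|x-y\|$ for $x,y\in B$.

$\mathbf B.$ $\|P'(x)^Th\|_*\ge\mu\|h\|_*$ for $x\in B$ and $h\in\R^m$.

\medskip
If $x^k\in B$, then by Lemma~\ref{lem:banach} the direction $z^k$ exists and
\begin{equation}\label{eq:z}
\|z^k\|\le\|P(x^k)\|/\mu .
\end{equation}
If also $x^{k+1}\in B$ and $0\le\alpha_k\le1$, then the identity
\[
P(x^{k+1})=(1-\alpha_k)P(x^k)
-\alpha_k\int_0^1\big(P'(x^k-t\alpha_kz^k)-P'(x^k)\big)z^k\,dt
\]
and Assumption $\mathbf A$ give
\begin{equation}\label{eq:taylor}
\|P(x^{k+1})\|\le(1-\alpha_k)\|P(x^k)\|+\frac L2\alpha_k^2\|z^k\|^2 .
\end{equation}

\section{Main algorithms}

We keep the numbering of the algorithms in \cite{PT}. If $P(x^k)=0$, then
$z^k=0$ and we set $\alpha_k=1$. Denote
\[
w_0=\frac{L}{\mu^2}\|P(x^0)\|,\qquad
K=\max\{0,\lceil2w_0\rceil-2\},\qquad
\ol w=w_0-\frac K2\in[0,1].
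\]
Thus $K$, called $k_{\max}$ in \cite{PT}, is the least integer $k\ge0$ with
$w_0-k/2\le1$. Regarding $K$ and $\ol w$ as functions of $w_0\ge0$, put
$F_1(w_0)=K+2H_0(\ol w/2)$. Explicitly,
\[
F_1(w)=
\begin{cases}
2H_0\big(\frac w2\big), & 0\le w\le1,\\[1mm]
\lceil2w\rceil-2+2H_0\big(\frac12-\frac{\lceil2w\rceil-2w}{4}\big), & w>1.
\end{cases}
\]
This function is continuous and strictly increasing on $[0,1]$. Moreover
$F_1(w+\frac12)=F_1(w)+1$ for $w\ge\frac12$; at $w=\frac12$ this is the
identity $H_0(\frac12)=\frac12+H_0(\frac14)$. Hence $F_1$ is a continuous
increasing bijection of $[0,\infty)$. Its inverse is denoted by $F_1^{\inv}$,
with $F_1^{\inv}(\infty)=\infty$.

\subsection{Method with both constants known}\label{ssec:known}

\begin{framed}
\noindent Algorithm 1 of \cite{PT}: iteration \eqref{eq:newton} with
\[
\alpha_k=\min\Big\{1,\frac{\mu^2}{L\|P(x^k)\|}\Big\}.
\]
\end{framed}

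\begin{theorem}[Polyak--Tremba]\label{thm:main}
Assume $\mathbf A$, $\mathbf B$ and
\begin{equation}\label{eq:cond}
\|P(x^0)\|\le\frac{\mu^2}{L}F_1^{\inv}\Big(\frac L\mu\rho\Big).
\end{equation}
Then Algorithm~1 is well defined, and its iterates stay in $B$ and converge to
a zero $x^*$ of $P$. The residuals $\|P(x^k)\|$ decrease strictly as long as
they are nonzero. There are at most $K$ damped steps, and they precede all pure
steps. For $k<K$,
\begin{equation}\label{eq:early}
\|P(x^k)\|\le\|P(x^0)\|-\frac{\mu^2}{2L}k,\qquad
\|x^k-x^*\|\le\frac\mu L\Big(K-k+2H_0\Big(\frac{\ol w}2\Big)\Big),
\end{equation}
and for $k\ge K$,
\begin{equation}\label{eq:late}
\|P(x^k)\|\le\frac{2\mu^2}{L}\Big(\frac{\ol w}2\Big)^{2^{k-K}},\qquad
\|x^k-x^*\|\le\frac{2\mu}{L}H_{k-K}\Big(\frac{\ol w}2\Big).
\end{equation}
\end{theorem}

Damped and pure steps are the Stage~1 and Stage~2 steps of \cite{PT}. As in the
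proof given there, a step with $\|P(x^k)\|=\mu^2/L$ counts as pure. The range
of $\ol w$ is printed there as $[0,1)$; the value $1$ does occur and is covered
here.

\begin{proof}
Multiply the norm of $\R^n$ by $L/\mu$ and the norm of $\R^m$ by $L/\mu^2$.
The iterates are unchanged, while $L$ and $\mu$ become $1$ in the step-size
rule and in \eqref{eq:z}--\eqref{eq:late}. So let $L=\mu=1$, write
$w_k=\|P(x^k)\|$, and introduce the nondecreasing functions
\[
s(w)=\min\{1,w\},\qquad f(w)=\max\{0,w-1\}+\tfrac12s(w)^2,\qquad w\ge0 .
\]

Let $v_k$ and $r_k$ be the bounds claimed in \eqref{eq:early},
\eqref{eq:late} for the residual and for the error:
\[
\begin{array}{lll}
v_k=w_0-k/2, & r_k=K-k+2H_0(\ol w/2), & k\le K,\\[1mm]
v_k=2(\ol w/2)^{2^{k-K}},\quad & r_k=2H_{k-K}(\ol w/2), & k\ge K.
\end{array}
\]
The two lines agree at $k=K$, both sequences tend to zero, and
\eqref{eq:cond} says that $r_0\le\rho$. Since $v_k>1$ exactly when $k<K$, each
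line gives
\begin{equation}\label{eq:scalar}
v_{k+1}=f(v_k),\qquad r_k-r_{k+1}=s(v_k).
\end{equation}

Let $B_k$ be the closed ball with center $x^k$ and radius $r_k$. We claim that
\begin{equation}\label{eq:claim}
w_k\le v_k,\qquad B_k\subseteq\dots\subseteq B_0\subseteq B .
\end{equation}
This is true for $k=0$. If it is true for $k$, then $x^k\in B$, so $z^k$
exists, and by \eqref{eq:z}
\[
\|x^{k+1}-x^k\|=\alpha_k\|z^k\|\le\alpha_kw_k=s(w_k)\le s(v_k)=r_k-r_{k+1}.
\]
Hence $B_{k+1}\subseteq B_k$. In particular $x^{k+1}\in B$, and by
\eqref{eq:taylor}
\begin{equation}\label{eq:res}
w_{k+1}\le w_k-s(w_k)+\tfrac12s(w_k)^2=f(w_k)\le f(v_k)=v_{k+1}.
\end{equation}
This proves \eqref{eq:claim}.

The nested closed balls have a common point $x^*$. Thus
$\|x^k-x^*\|\le r_k$ and $\|P(x^k)\|\le v_k$, which are the required bounds.
In particular $x^k\to x^*$, and $P(x^*)=0$ by continuity. The residuals
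decrease by \eqref{eq:res}, because $f(w)<w$ for $w>0$. Therefore the damped
steps, those with $w_k>1$, come first. There are at most $K$ of them, since
$w_K\le v_K\le1$.
\end{proof}

For $\rho=\infty$ condition \eqref{eq:cond} is void, so the convergence is
global.

The proof bypasses the most delicate point of the original one, the passage
from the actual number $\ol k$ of damped steps to $K$. There it goes through
the inequality $\ol k+2H_0(w_{\ol k}/2)\le K+2H_0(w_K/2)$, which need not hold
as written. For $P(x)=x$, $x^0=2$, $L=\mu=1$, its left side is
$1+2H_0(\frac12)>2$ and its right side is $2$. As we have just seen, the final
estimates of \cite{PT} are correct nonetheless.

\subsection{Method with only $L$ known}\label{ssec:L}

\begin{framed}
\noindent Algorithm 3 of \cite{PT}: iteration \eqref{eq:newton} with
\[
\alpha_k=\min\Big\{1,\frac{\|P(x^k)\|}{L\|z^k\|^2}\Big\}.
\]
\end{framed}

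For this method \cite[Theorem~4.5]{PT} requires, in the notation above,
\[
\frac L\mu\rho\ge\sum_{k\ge0}v_k=w_0^2+O(w_0),\qquad w_0\to\infty,
\]
and bounds the error by $\frac\mu L\sum_{j\ge k}v_j$. We show that the smaller
quantities $F_1(w_0)=2w_0+O(1)$ and $r_k=\sum_{j\ge k}s(v_j)$ can replace these
two sums. The steps may now be longer, but the extra length is paid for by an
extra decrease of the residual.

\begin{theorem}\label{thm:L}
Assume $\mathbf A$, $\mathbf B$ and \eqref{eq:cond}. Then Algorithm~3 is well
defined, and its iterates stay in $B$ and converge to a zero $x^*$ of $P$. The
residuals decrease strictly as long as they are nonzero, and \eqref{eq:early},
\eqref{eq:late} hold.
\end{theorem}

\begin{proof}
Keep the normalization and notation of the previous proof, and put
$\eps_k=r_k-v_k$. By \eqref{eq:scalar},
$\eps_k-\eps_{k+1}=\frac12s(v_k)^2$. Since $\eps_k\to0$, we have $\eps_k\ge0$.
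We prove \eqref{eq:claim} for the balls $B_k$ with centers $x^k$ and radii
$w_k+\eps_k$. The ball $B_0$ is the same as before.

Suppose \eqref{eq:claim} holds for $k$, and let $d=\alpha_k\|z^k\|$. By
\eqref{eq:z}, $d\le\alpha_kw_k\le w_k$, so $x^{k+1}\in B_k\subseteq B$ and
\eqref{eq:taylor} applies. The present $\alpha_k$ minimizes the right side of
\eqref{eq:taylor} over $[0,1]$. Comparison with the step-size of Algorithm~1
therefore gives $w_{k+1}\le f(w_k)\le v_{k+1}$. The rule for $\alpha_k$ also
gives $d^2\le\alpha_kw_k$. Thus $\alpha_kw_k\ge\max\{d,d^2\}$, and
\eqref{eq:taylor} yields
\[
d+w_{k+1}-w_k\le d+\tfrac12d^2-\max\{d,d^2\}
\le\tfrac12s(d)^2\le\tfrac12s(v_k)^2=\eps_k-\eps_{k+1}.
\]
Hence $B_{k+1}\subseteq B_k$, and the induction is complete. The radii do not
exceed $r_k$, so the conclusions follow as before.
\end{proof}

\section{Special case: one quadratic equation}\label{sec:special}

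The sequences $v_k$ and $r_k$ describe the true worst case. Fix $w_0>0$ and an
integer $N\ge K$. On $\R^{N+1}$, with the $\ell_1$-norm and unit vectors
$e^0,\dots,e^N$, take
\[
P(x)=w_0+\sum_{i=0}^{N-1}\Big(x_i+\frac{x_i^2}{2}\Big)+x_N,\qquad x^0=0 .
\]
The gradient is $(1+x_0,\dots,1+x_{N-1},1)$, so $\mathbf A$ and $\mathbf B$
hold on the whole space with $L=\mu=1$. Put
\[
x^k=-\sum_{i<k}s(v_i)e^i,\qquad 0\le k\le N+1 .
\]
By \eqref{eq:scalar}, $P(x^k)=v_k$ for $k\le N$, and $P(x^{N+1})=0$ because
$s(v_N)=v_N$. For $k\le N$ all entries of $\nabla P(x^k)$ lie in $[0,1]$, and
the entry with index $k$ equals $1$. Hence $z^k=v_ke^k$ is a solution of least
norm in \eqref{eq:newton}, and the points $x^k$ form a run of both algorithms,
ending at $x^*=x^{N+1}$. This run has exactly $K$ damped steps, and
\[
|P(x^k)|=v_k,\qquad \|x^k-x^*\|_1=r_k-r_{N+1},\qquad 0\le k\le N .
\]
Since $r_{N+1}\to0$ as $N\to\infty$, none of the bounds \eqref{eq:early},
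\eqref{eq:late} can be lowered uniformly over dimensions, norms and admissible
choices of $z^k$. In the same sense, $\frac\mu LF_1(w_0)$ is the least radius
of a ball around $x^0$ that is guaranteed to contain the iterates.

\section{Conclusions and future research}\label{sec:concl}

The Polyak--Tremba theorem follows from the standard inequalities
\eqref{eq:z}, \eqref{eq:taylor} and the monotonicity of $s$ and $f$. The single
inclusion $B_{k+1}\subseteq B_k$ keeps the iterates in the domain, produces the
solution and bounds the error. The two step-size rules turn out to have the
same worst-case bounds. We leave two questions for further study.
\begin{enumerate}
\item The example uses the $\ell_1$-norm and $m<n$. Can the bounds be improved
for Euclidean norms, or for $m=n$?
\item What is the least radius that confines the iterates of the adaptive
Algorithm~2 of \cite{PT}?
\end{enumerate}

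\end{document}
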